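\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\jn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}

\title{Capacity Equals Entropy:\\ Memorization by Arbitrary Families of Typical Deep Neural Networks}
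\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bombari, Amani and Mondelli showed that a deep network with roughly $N$ real parameters can fit $N$ samples by a small perturbation of a random initialization. The perturbation is too small to be represented at any fixed precision. We determine what can be memorized when the weights take finitely many values and the allowed changes are restricted in an arbitrary way. After discarding an arbitrarily small fraction of the weight configurations, the capacity of \emph{every} family $\cS$ of networks equals its entropy: $N$ labels can be fitted to a small accuracy $\eps$ if $N\log(1/\eps)<\log|\cS|$, and random labels cannot be fitted beyond this point. The error in the threshold is an arbitrarily small fraction of the number of weights. The result holds at every fixed depth, for ReLU and the common smooth activations, with standard weight scaling, and for inputs from a smooth generative model. As applications, we find the capacity of training any subset of the weights, of flipping a few signs and of pruning, and we show that the same threshold separates memorization from generalization.
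\end{abstract}

\section{Introduction}

Neural networks fit random labels, and it is natural to ask how large they must be to do so. For real weights, the Neural Tangent Kernel (NTK) gives a satisfying answer. If this kernel is invertible at a random initialization, then all label vectors can be reached by moving along the tangent space. Invertibility was proved for two-layer networks with about $N$ parameters in \cite{MZ}, and for deep networks with a layer of about $N$ neurons in \cite{NMM}, where $N$ is the sample size. Bombari, Amani and Mondelli \cite{BAM} then reached the \emph{minimum over-parameterization} for deep networks: $\tilde\Omega(N)$ weights suffice. Unlike explicit constructions, these results concern the networks from which training starts.

Counting real parameters, however, hides the precision at which they are used. The memorization result of \cite{BAM} is based on a difference quotient with a vanishing step. In their optimization result, the whole parameter vector moves by less than $d^{-3/2}$, where $d$ is the input dimension, while a single hidden weight typically has size at least of order $d^{-1/2}$. With a fixed number of levels per weight, such an update changes nothing. Experiments measure capacity in bits, and they report between $2$ and $4$ bits per parameter \cite{AL,Morris}. They also suggest that generalization starts when this capacity is filled \cite{Morris}.

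At finite precision there is no tangent space. Its role is played by the finite family $\cS$ of networks that training is allowed to reach. For example, $\cS$ may consist of the networks that differ from the initialization in one layer, or in one percent of the signs, or by a pruning mask. Counting shows that $\cS$ cannot store more than $\log_2|\cS|$ bits of labels. The finite-precision counterpart of the question in \cite{BAM} is whether anything else limits it:

\begin{center}
\textit{Can a family of typical deep networks memorize as many bits\\ as it takes to specify one of its members?}
\end{center}

\paragraph{Main contributions.}
We prove that it can, whatever the family is. We work with any fixed depth, the loosely pyramidal widths of \cite{BAM}, any symmetric finite alphabet at the standard scale, and inputs that are smooth images of a Gaussian vector. Theorem \ref{thm:main} provides a set $\cT$, containing the random initialization with probability $1-\delta$, such that every $\cS\subseteq\cT$ has its memorization threshold at
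\[
N\log(1/\eps)=\log|\cS|\pm 2\delta p.
\]
Here $p$ is the number of weights and $\eps$ is any sufficiently small constant accuracy, required on every sample. There is no logarithmic loss, the constant is optimal, and all layers contribute. The interpolating networks have bounded spectral norms. No structure is assumed on $\cS$, so these networks cannot be built by hand.

We derive the capacity of several forms of fine-tuning in Corollary \ref{cor:tune}, and a transition from memorization to generalization in Corollary \ref{cor:gen}. Along the way, we show that the function computed by a typical deep network, known only up to a small \emph{constant} $L^2$ error, determines all but a small fraction of its bits (Theorem \ref{thm:sep}).

\paragraph{Proof ideas.}
The first part shows that different networks compute well separated functions. We reveal a small fraction of the incoming weights of each neuron. From them we build a test function that is nearly orthogonal to anything not depending on this neuron. Correlating the network output with the product of this test function and the previous layer recovers the remaining incoming weights. These products have the same form as the centered Jacobian rows of \cite{BAM}, and their bound on such quadratic forms makes the recovery stable.

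The second part adds the samples one at a time. Among the networks that fit the samples seen so far, we select a subset maximizing its entropy minus a penalty on its radius. Its members are nearly orthogonal around their center. We deduce that their outputs on a new input follow a Gaussian law, so a fraction of order $\eps$ of them fits the new label. The penalty is paid only once over the whole process.

Section \ref{sec:pre} describes the model. Section \ref{sec:main} states the main theorem and reduces it to the two parts above. Section \ref{sec:app} contains the applications, and Sections \ref{sec:rel} and \ref{sec:con} discuss earlier work and limitations. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\paragraph{Neural network setup.}
Fix a depth $L\ge2$ and let the widths be $n_0=d,n_1,\dots,n_{L-1}$ and $n_L=1$. For $\theta=(W_1,\dots,W_L)$ with $W_l\in\R^{n_l\times n_{l-1}}$, set
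\begin{equation}\label{eq:net}
h_0=x,\qquad g_l=W_lh_{l-1},\qquad h_l=\phi(g_l),\qquad f_\theta(x)=g_L .
\end{equation}
The number of weights is $p=\sum_l n_ln_{l-1}$. We call $\theta$ an \emph{$\eps$-interpolator} of $(x_i,y_i)_{i\le N}$ if $|f_\theta(x_i)-y_i|\le\eps$ for every $i$.

\paragraph{Weight and data distribution.}
Let $\pi$ be a fixed symmetric law with finite support $\cA\subset\R$ and variance $\beta^2>0$. The entries of $\sqrt{n_{l-1}}\,W_l$ belong to $\cA$. This includes binary, ternary and symmetric low-bit formats. Under the initialization law $\bP$, these entries are independent with law $\pi$, except that those of the output layer are conditioned to be nonzero. Below, $C_0$ is a fixed constant.

\begin{assumption}[Inputs]\label{ass:data}
We have $x=G(z)$, where $z\sim\mathcal N(0,I_{d'})$, $d'\le C_0d$, and $G$ is a $C^2$ map whose Jacobian satisfies
\[
\|DG(z)\|_{\op}\le C_0,\qquad \|\partial_vDG(z)\|_F\le C_0
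\]
for all $z$ and all unit vectors $v$. Moreover, $\E x=0$, $\E|x|^2=d$ and $\Cov(x)\succeq I/C_0$.
\end{assumption}

After normalization, this covers well conditioned Gaussian distributions and the uniform distribution on a solid cube. The two derivative bounds hold for every generator network of bounded depth and spectral norms whose activation has two bounded continuous derivatives, by \eqref{eq:Q} below. Such inputs have the Lipschitz concentration property assumed in \cite{BAM}.

\begin{assumption}[Labels]\label{ass:lab}
The pairs $(z_i,y_i)$ are independent, $x_i=G(z_i)$, and $\E\exp(y_i^2/K_0^2)\le2$ for a constant $K_0$.
\end{assumption}

Thus the labels can be arbitrary fixed bounded numbers, pure noise, or noisy functions of the inputs.

\begin{assumption}[Activation]\label{ass:act}
The function $\phi$ is Lipschitz, not affine, and $C^1$ outside a finite set. Moreover, $\E\phi'(Y)\ne0$ for every non-degenerate centered Gaussian variable $Y$.
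\end{assumption}

Examples are ReLU, leaky ReLU, softplus, sigmoid, $\tanh$, GELU and SiLU.

\begin{assumption}[Widths]\label{ass:top}
We have $n_l\le C_0n_{l-1}$ for $l\le L-1$, and $n_{L-1}\ge d^\gamma$ for a constant $\gamma\in(0,1]$.
\end{assumption}

In particular, $cd^{1+\gamma}\le p\le Cd^2$.

\paragraph{Notation.}
Limits are taken as $d\to\infty$. The constants $c,C>0$ do not depend on $d$ and may change between occurrences. We regard all features as functions of $z$. Unless other variables are specified, $\E$, $\Var$, $\Cov$, $\nabla$ and the $L^q$ norm $\|\cdot\|_q$ refer to $z$, whereas $\bE$, $o_P$ and $O_P$ refer to the weights. The Euclidean norm is $|\cdot|$. A quantity is \emph{negligible} if it is $O(d^{-D})$ for every fixed $D$.

\section{Capacity Equals Entropy}\label{sec:main}

\begin{theorem}[Capacity of an arbitrary family]\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:top} hold and fix $\delta\in(0,1)$. There are a constant $C$ and, for large $d$, a set $\cT$ of networks with $\bP(\cT)\ge1-\delta$, with the following property. Fix $\eps\in(0,1]$ and let $d$ be large enough. For every nonempty $\cS\subseteq\cT$ and every $N$ such that
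\begin{equation}\label{eq:Delta}
\Delta:=\log|\cS|-N\big(\log(1/\eps)+C\big)-\delta p\ \ge\ 0,
\end{equation}
the family $\cS$ contains at least $e^{\Delta}$ $\eps$-interpolators, with probability at least $1-d^{-10}$ over the data. The set $\cT$ does not depend on the labels or on $K_0$, and its members satisfy $\max_l\|W_l\|_{\op}\le C$.

Conversely, let the labels be uniform on $[-1,1]$ and independent of the inputs. Then the expected number of $\eps$-interpolators in any family $\cS$ is at most $|\cS|\eps^N$.
\end{theorem}

The constant $C$ does not depend on $\eps$, and $\log|\cS|\le p\log|\cA|$. Hence the term $CN$ in \eqref{eq:Delta} is at most $\delta p$ once $\eps$ is small enough. For such $\eps$, with high probability,
\begin{equation}\label{eq:thr}
\begin{aligned}
N\log(1/\eps)\le\log|\cS|-2\delta p\quad&\Longrightarrow\quad \cS\text{ fits the data},\\
N\log(1/\eps)\ge\log|\cS|+\delta p\quad&\Longrightarrow\quad \cS\text{ does not fit uniform labels}.
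\end{aligned}
\end{equation}
For example, a network with $p$ binary weights stores $(1\pm o(1))\,p/k$ labels of $k$ bits each, where the error vanishes as $d\to\infty$ and then $k\to\infty$. At any fixed accuracy, \eqref{eq:Delta} gives a capacity linear in $p$.

Some restriction such as $\cS\subseteq\cT$ is necessary. If $0\in\cA$, the networks with $W_L=0$ have almost full entropy and store nothing. The non-linearity is necessary too, since linear networks span a space of dimension at most $d$. Finally, the interpolators are $O(1)$-Lipschitz on inputs of norm about $\sqrt d$. For noisy labels and $N$ proportional to $p$, this matches the law of robustness \cite{BS} up to its logarithmic factors.

\subsection{Roadmap of the proof of Theorem \ref{thm:main}}\label{sec:road}

To include ReLU, we compare each network with a smooth one. Set $\eta=d^{-\gamma/8}$ and $\omega=d^{-\gamma/10}$. Let $\phi_\eta$ be the convolution of $\phi$ with a smooth compactly supported mollifier at scale $\eta$, so that
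\[
|\phi_\eta-\phi|\le C\eta,\qquad |\phi_\eta'|\le C,\qquad |\phi_\eta''|\le C/\eta .
\]
Let $\hat f_\theta$ be the network \eqref{eq:net} with activation $\phi_\eta$. We call $\theta$ \emph{$K$-regular} if:
\begin{itemize}
\item[(i)] $\max_l\|W_l\|_{\op}\le K$, $|\E\hat f_\theta|\le K$, both $f_\theta$ and $\hat f_\theta$ are $K$-Lipschitz in $z$, and $\|\nabla^2\hat f_\theta\|_{\op}\le d$ everywhere;
\item[(ii)] $\|\nabla^2\hat f_\theta\|_{\op}\le\omega$ and $|f_\theta-\hat f_\theta|\le\omega$, with probability at least $1-\exp(-\log^{3/2}d)$ over $z$.
\end{itemize}
These are conditions on a single network. Since the bounds pass to linear combinations, they also control the joint behavior of any collection of regular networks. This is why we can treat arbitrary families.

\paragraph{Part 1: Separation.}
A ball of small constant radius in function space contains few typical networks. The proof is in Appendix \ref{app:sep}.

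\begin{theorem}[The function determines most of the bits]\label{thm:sep}
Let Assumptions \ref{ass:data}, \ref{ass:act} and \ref{ass:top} hold. For every $\delta\in(0,1)$ there are $K,s>0$ and, for large $d$, a set $\cT$ of $K$-regular networks with $\bP(\cT)\ge1-\delta$ such that
\[
\big|\{\theta\in\cT:\ \Var(f_\theta-f_{\theta'})\le s^2\}\big|\le e^{\delta p/2}\qquad\text{for every }\theta'\in\cT .
\]
\end{theorem}

\paragraph{Part 2: Storage.}
In a separated set, each label costs $\log(1/\eps)+O(1)$ of entropy, even when $\eps$ is much smaller than the separation. The proof is in Appendix \ref{app:store}.

\begin{theorem}[Separated sets memorize]\label{thm:store}
Let Assumptions \ref{ass:data}--\ref{ass:top} hold. For all $K,s>0$ there is $C\ge1$ such that the following holds for each fixed $\eps\in(0,1]$ and large $d$. Let $\cC$ be a set of $K$-regular networks with $\Var(f_\theta-f_{\theta'})>s^2$ for all distinct $\theta,\theta'\in\cC$. If
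\[
\Delta':=\log|\cC|-N\big(\log(1/\eps)+C\big)-Cd>0,
\]
then $\cC$ contains at least $e^{\Delta'}$ $\eps$-interpolators with probability at least $1-d^{-10}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\cT,K,s$ from Theorem \ref{thm:sep}, and let $\cC$ be a maximal subset of $\cS$ that is separated as in Theorem \ref{thm:store}. By maximality, $|\cC|\ge|\cS|e^{-\delta p/2}$. Since $d=o(p)$, we have $\Delta'>\Delta$ for large $d$, and Theorem \ref{thm:store} applies. For the converse, a given network fits a uniform label with probability at most $\eps$, independently across samples.
\end{proof}

\section{Two Applications: Fine-tuning and Generalization}\label{sec:app}

\paragraph{Fine-tuning a random initialization.}
Let $\pi$ be uniform on $\cA$ and draw $\theta_0\sim\bP$ independently of the data. Fix $\alpha\in(0,1/2]$ and put $\mathrm h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. We consider three ways of modifying $\theta_0$.
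\begin{center}
\begin{tabular}{lll}
\hline
 & Allowed modification & Entropy $H$\\
\hline
(a) & change the weights in a set $U$ of positions, fixed in advance & $|U|\log|\cA|$\\
(b) & flip the signs of at most $\alpha p$ weights (with $0\notin\cA$) & $p\,\mathrm h(\alpha)$\\
(c) & keep at most $\alpha p$ weights and set the others to zero (with $0\notin\cA$) & $p\,\mathrm h(\alpha)$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}[Capacity of fine-tuning]\label{cor:tune}
Let Assumptions \ref{ass:data}--\ref{ass:top} hold. Fix $\delta>0$, then a small enough $\eps>0$, and let $d$ be large. In each of the three cases, if $N\log(1/\eps)\le H-\delta p$, then with probability at least $1-\delta$ some allowed modification of $\theta_0$ is an $\eps$-interpolator. If $N\log(1/\eps)\ge H+\delta p$ and the labels are uniform on $[-1,1]$, independently of the inputs, this probability is at most $e^{-\delta p}$.
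\end{corollary}

In case (a), only the number of trainable weights matters, and their location does not. Taking $U$ to be the matrix between the last two hidden layers gives a finite-precision version of the memorization result of \cite{BAM}, whenever this matrix holds a constant fraction of the weights. Taking all positions gives the capacity of the whole network. Case (c) finds the capacity of the subnetworks hidden in a random network, which were studied in \cite{Ram,Mal}.

\paragraph{From memorization to generalization.}
Suppose now that the labels come from a network in the family. Then interpolators exist for all $N$, and the question is whether they must be close to this network.

\begin{corollary}[Generalization starts at capacity]\label{cor:gen}
Fix $\delta$ and let $\cT$ and $s$ be as in Theorem \ref{thm:sep}. There is $c>0$ such that the following holds for each small enough $\eps>0$ and large $d$. Let $\theta^*\in\cS\subseteq\cT$ and $y_i=f_{\theta^*}(x_i)$. With probability at least $1-d^{-10}$:
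\begin{itemize}
\item[(a)] if $N\log(1/\eps)\le\log|\cS|-3\delta p$, some $\eps$-interpolator $\theta\in\cS$ has $\|f_\theta-f_{\theta^*}\|_2>s$;
\item[(b)] if $N\log(1/\eps)\ge\log|\cS|+3\delta p$, every $\eps$-interpolator $\theta\in\cS$ has $\|f_\theta-f_{\theta^*}\|_2\le\eps^{c}$.
\end{itemize}
\end{corollary}

Neither $s$ nor $c$ depends on $\eps$. Part (b) is a version of Occam's razor \cite{Occam}, and part (a) shows that it is tight for every family and every teacher in it. This is a rigorous analogue, for the worst interpolator, of the transition observed in \cite{Morris}. Both corollaries are proved in Appendix \ref{app:cor}.

\section{Related Work and Discussion}\label{sec:rel}

\paragraph{Memorization by deep networks.}
Besides the NTK approach \cite{MZ,NMM,BAM}, explicit constructions \cite{Ver} and generic rank arguments \cite{Madden} show that about $N$ real parameters suffice. Bit complexity is studied in \cite{VYS,Raj}. In particular, Vardi, Yehudai and Shamir \cite{VYS} use a total number of bits that is optimal up to logarithmic factors. They allow worst-case separated inputs, and they design both the weights and an architecture of growing depth. We need random inputs, but we obtain the leading constant, in a given architecture and inside a given family.

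\paragraph{Discrete weights.}
The study of sharp storage thresholds by counting solutions goes back to Gardner \cite{Gar}. For one neuron with binary weights, Krauth and M\'ezard \cite{KM} predicted about $0.833$ binary labels per weight. The matching bounds were proved, subject to numerical conditions, in \cite{DS,Huang}. For machines with a fixed number of hidden units, replica calculations predict values close or equal to the counting bound \cite{BK,CMZ}. We do not know of a published rigorous result that identifies the leading constant for a deep network of growing width.

\paragraph{Identifiability.}
Exact knowledge of the function is known to determine the weights, up to symmetries, in several settings \cite{Fef,GM}. Theorem \ref{thm:sep} has a weaker conclusion, but it tolerates an error that does not shrink with the dimension.

\paragraph{Sources of the techniques.}
Recovering weights from correlations through Stein's identity is the idea of \cite{JSA}. The stability estimate \eqref{eq:bessel} is the variance form of Lemma B.5 in \cite{BAM}. Lemma \ref{lem:limit} is a standard infinite-width computation, as in \cite{Hanin}. Adding constraints one at a time follows Talagrand's treatment of the binary perceptron \cite{Tal}. Giving up a little entropy to remove correlations is the principle behind pinning and related decompositions \cite{Mon,Eldan}. That nearly orthogonal vectors have Gaussian projections is due to Sudakov and to Diaconis and Freedman \cite{DF}, and that small Hessians imply Gaussian behavior is Chatterjee's second order Poincar\'e inequality \cite{Cha}.

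\section{Concluding Remarks}\label{sec:con}

For typical deep networks at finite precision, counting gives the right memorization threshold for every family. Our result has three limitations. First, it is an existence result, and the proof gives no efficient algorithm. Already for the symmetric binary perceptron, stable algorithms fail well below capacity \cite{GKPX}. Second, it holds with high probability for given labels, and we do not claim that all label vectors can be fitted on the same inputs. Third, the threshold is sharp when $\eps$ is small and $\log|\cS|$ is proportional to $p$. The dependence of $C$ on $\delta$ is not explicit, and the exact capacity at a moderate accuracy remains open.

\appendix

\section{Some Useful Estimates}\label{app:est}

In the appendices, $g_l$ and $h_l$ denote the layers of the smoothed network $\hat f_\theta$.

We use Gaussian concentration for Lipschitz functions and the $L^q$ Poincar\'e inequality \cite{Pis}:
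\begin{equation}\label{eq:poin}
\|F-\E F\|_q\le C_q\big\|\,|\nabla F|\,\big\|_q,\qquad q\ge2 .
\end{equation}
Let $u,v$ be centered, $O(1)$-Lipschitz, vector-valued functions of $z$. By \eqref{eq:poin}, their covariance matrices have bounded operator norm. A second application gives $\Var(u^\top Uv)\le C\,\E(|Uv|^2+|U^\top u|^2)\le C\|U\|_F^2$ for every matrix $U$. By duality, every $F\in L^2$ satisfies
\begin{equation}\label{eq:bessel}
|\E[Fu]|\le C\|F\|_2,\qquad \|\Cov(F,uv^\top)\|_F^2\le C\Var(F).
\end{equation}

Write $\jn{X}_q=(\bE\E|X|^q)^{1/q}$. If a row $w$ of a weight matrix is independent of a random vector $v$, then the inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:mom}
\jn{w\cdot v}_q\le C_q\max_a\jn{v_a}_q,\qquad q\ge2 .
\end{equation}
By induction, all coordinates of all $g_l$ and $h_l$ have bounded norms $\jn{\cdot}_q$. Also, $\max_l\|W_l\|_{\op}\le C$ with probability $1-o(1)$, by Assumption \ref{ass:top} and \cite[Theorem 4.4.5]{HDP}. On this event all layers are $O(1)$-Lipschitz in $z$.

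\begin{lemma}[Regularity]\label{lem:reg}
For every $\tau>0$ there is $K$ such that, for large $d$, a network is $K$-regular with $\bP$-probability at least $1-\tau$. For each fixed $q$ and large $d$, every $K$-regular network satisfies $\|f_\theta-\hat f_\theta\|_q\le2\omega$ and $\big\|\,\|\nabla^2\hat f_\theta\|_{\op}\big\|_q\le2\omega$.
\end{lemma}

\begin{proof}
The bound on $\E\hat f_\theta$ follows from \eqref{eq:mom} and Markov's inequality. Suppose that the hidden matrices have bounded operator norms, and let $Q_l=\sup_{z,|v|=1}\|\partial_vDh_l\|_F$. The chain rule gives
\begin{equation}\label{eq:Q}
\partial_vDh_l=\diag\big(\phi_\eta''(g_l)\circ\partial_vg_l\big)Dg_l+\diag\big(\phi_\eta'(g_l)\big)W_l\,\partial_vDh_{l-1},
\end{equation}
where $\circ$ is the entrywise product. Hence $Q_l\le C/\eta+CQ_{l-1}$, and $Q_{L-1}\le C/\eta$.

Let $H_j=\nabla^2h_{L-1,j}$. Then $\nabla^2\hat f_\theta=\sum_j(W_L)_jH_j$ and $\|\sum_jH_j^2\|_{\op}\le Q_{L-1}^2$. In particular, $\|\nabla^2\hat f_\theta\|_{\op}\le C/\eta\le d$. For symmetric $d'\times d'$ matrices $A_j$ and independent random signs, the norm of $\sum_j\pm A_j$ exceeds $t$ with probability at most $2d'\exp(-t^2/(2\|\sum_jA_j^2\|_{\op}))$ \cite{Tropp}. We apply this to the signs of $W_L$. For each $z$, it gives $\|\nabla^2\hat f_\theta(z)\|_{\op}\le\omega$ except with probability $2d'\exp(-c\,\omega^2\eta^2d^\gamma)$.

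Next fix $z$ and compare the original and smoothed networks layer by layer. By Hoeffding's inequality, multiplication by $W_l$ increases the sup norm of their difference by a factor at most $\log d$, except with probability $e^{-c\log^2d}$. The activation multiplies it by at most $C$ and adds $C\eta$. Thus $|f_\theta-\hat f_\theta|\le C\eta\log^Ld\le\omega$. Fubini's theorem and Markov's inequality now show that (ii) holds with $\bP$-probability $1-o(1)$.

For a regular network, $f_\theta-\hat f_\theta$ is $2K$-Lipschitz with a median in $[-\omega,\omega]$, so its moments are bounded. The last claims follow from (i), (ii) and H\"older's inequality.
\end{proof}

\begin{lemma}[Infinite-width limits]\label{lem:limit}
Fix $1\le l\le L-1$ and $\rho\in(0,1/10)$. Let $n=n_{l-1}$, $m=n_l$ and $\Sigma=\Cov(h_{l-1})$.
\begin{itemize}
\item[(a)] There are a constant $\sigma>0$ and deterministic disjoint sets $S_1,\dots,S_5\subset\{1,\dots,n\}$ of size $\lfloor\rho n\rfloor$ such that, in probability, $\beta^2\tr\Sigma/n\to\sigma^2$ and $\beta^2\sum_{a\in S_b}\Sigma_{aa}/n\to\rho\sigma^2$.
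\item[(b)] Let $B^\circ=\sqrt m\,\partial\hat f_\theta/\partial h_{l,j}$. Then $\E B^\circ$ converges in distribution to a law with no atom at zero.
\end{itemize}
\end{lemma}

\begin{proof}
Take independent copies $z^1,\dots,z^R$ of $z$. Consider the empirical law of $(g_{k,i}(z^r))_{r\le R}$, as $i$ ranges over a deterministic set of diverging size. We claim that it converges in probability, with its moments, to the law of $(M_k+Y_k^r)_{r\le R}$. Here $M_k\sim\mathcal N(0,v_k)$ and $Y_k^r\sim\mathcal N(0,\sigma_k^2)$ are independent, $v_1=0$, $\sigma_1=\beta$, and
\[
v_{k+1}=\beta^2\E\big[\E[\phi(M_k+Y_k^1)\mid M_k]^2\big],\qquad
\sigma_{k+1}^2=\beta^2\E\Var\big(\phi(M_k+Y_k^1)\mid M_k\big)>0 .
\]
Indeed, given the inputs and the lower layers, these vectors are i.i.d.\ in $i$. Each is a sum of independent terms, with covariance $\beta^2/n_{k-1}$ times the Gram matrix of the $h_{k-1}(z^r)$. This covariance converges by induction or, for $k=1$, by Assumption \ref{ass:data} and \eqref{eq:poin}. Lyapunov's condition and uniform integrability follow from \eqref{eq:mom}. The central limit theorem and the law of large numbers prove the claim.

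(a) Take $\sigma=\sigma_l$. For $l\ge2$ any sets work, by the claim and the identity $\Sigma_{aa}=\frac12\E(h_{l-1,a}(z^1)-h_{l-1,a}(z^2))^2$. For $l=1$ the numbers $\Sigma_{aa}$ are deterministic and bounded, with average one, so most choices of the sets work.

(b) If $l=L-1$, then $B^\circ$ has law $\pi$ conditioned to be nonzero. Otherwise, run the same induction jointly with $\dot g_k=\sqrt m\,\partial g_k/\partial h_{l,j}$ for $k>l$. The coordinates of $\dot g_{l+1}$ have law $\pi$, do not depend on $r$, and are asymptotically independent of those of $g_{l+1}$. Furthermore,
\[
\dot g_{k+1}=W_{k+1}\big(\phi_\eta'(g_k)\circ\dot g_k\big),
\]
and $\phi_\eta'\to\phi'$ boundedly, and locally uniformly outside a finite set.

Suppose that in the limit $(\dot g_k^r)_r$ is centered and independent of $(g_k^r)_r$. Then $\E[\phi'(g_k^r)\dot g_k^r\phi(g_k^{r'})]=0$, so the two Gaussian vectors of the next layer are again independent. The covariance of $\dot g^1$ and $\dot g^2$ is multiplied by the variance of the rescaled weights and by $\E[\E[\phi'(M_k+Y_k^1)\mid M_k]^2]$. This factor is positive, because $\mu\mapsto\E\phi'(\mu+Y_k^1)$ is continuous and nonzero at $0$.

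Thus $(B^\circ(z^r))_{r\le R}$ converges to a centered Gaussian vector with a common off-diagonal covariance $\kappa>0$ that does not depend on $R$. The average of its entries differs from $\E B^\circ$ by $O(R^{-1/2})$ in $L^2$. Letting $R\to\infty$ shows that $\E B^\circ$ converges to $\mathcal N(0,\kappa)$.
\end{proof}

\section{Proofs for Part 1: Separation}\label{app:sep}

Fix $l$ and $\rho$, and keep the notation of Lemma \ref{lem:limit}. Let $S_0$ be the complement of $S_1\cup\dots\cup S_5$, and let $v_S$ denote a vector $v$ with its coordinates outside $S$ set to zero. We work on the event that $W_1,\dots,W_{l-1}$ have bounded operator norms. Then $\tilde h=h_{l-1}-\E h_{l-1}$ is centered and $O(1)$-Lipschitz. For the $j$-th row $w$ of $W_l$, put
\[
\mu=w\cdot\E h_{l-1},\qquad \xi_b=w_{S_b}\cdot\tilde h,\qquad\text{so that}\qquad g_{l,j}=\mu+\xi_0+\dots+\xi_5 .
\]
By \eqref{eq:mom}, $\mu=O_P(1)$. Let $Z=(Z_0,\dots,Z_5)$ have independent centered Gaussian coordinates, with variance $(1-5\rho)\sigma^2$ for $Z_0$ and $\rho\sigma^2$ for the others. A \emph{probe} is a function
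\[
\psi(\xi)=\prod_{b=1}^k\sin(t\xi_b),\qquad k\in\{4,5\},\quad t\in\R\text{ fixed}.
\]
It does not involve $\xi_0$, so it uses at most a fraction $5\rho$ of the row $w$.

\subsection{Correlations with a random neuron}

\begin{lemma}\label{lem:ker}
Fix $t_0,\dots,t_5\in\R$. Let $v=\sum_bt_b\tilde h_{S_b}$, $\nu_0=\beta^2\E|v|^2/n$ and $\chi(y)=e^{iy}-e^{-\nu_0/2}(1+iy)$. For every probe $\psi$ and every $F\in L^2$ that does not depend on $w$,
\begin{align}
\bE_w\big|\E[F\psi(\xi)]\big|^2&\le Cn^{-2}\|F\|_2^2, &
\bE_w\big|\E[F\psi(\xi)\tilde h]\big|^2&\le Cn^{-3/2}\|F\|_2^2,\label{eq:probe}\\
\bE_w\big|\E[F\chi(w\cdot v)]\big|^2&\le Cn^{-1}\|F\|_2^2, &
\bE_w\big|\E[F\chi(w\cdot v)\tilde h]\big|^2&\le Cn^{-1/2}\|F\|_2^2.\label{eq:chi}
\end{align}
\end{lemma}

\begin{proof}
Let $z^1,z^2$ be independent and put $v^r=v(z^r)$. All $O(\cdot)$ bounds in this proof hold in every $L^q(z^1,z^2)$. By \eqref{eq:poin},
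\[
\nu_r:=\beta^2|v^r|^2/n=\nu_0+O(n^{-1/2}),\quad
\kappa:=\beta^2v^1\cdot v^2/n=O(n^{-1/2}),\quad
\tilde h(z^1)\cdot\tilde h(z^2)=O(n^{1/2}).
\]
For $\varphi\in\{\sin,\chi\}$, consider the kernel $\mathsf k_\varphi=\bE_w[\varphi(w\cdot v^1)\overline{\varphi(w\cdot v^2)}]$. Replace the entries of $w$ one at a time by Gaussians of the same variance. Three moments match, $\varphi$ has at most linear growth, and its first four derivatives are bounded. By Taylor's formula, the total error is at most
\[
Cn^{-2}\sum_a\big((v_a^1)^4+(v_a^2)^4\big)\Big(1+\frac{|v^1|+|v^2|}{\sqrt n}\Big)=O(n^{-1}).
\]
Let $(Y_1,Y_2)$ be centered Gaussian with variances $\nu_1,\nu_2$ and covariance $\kappa$. By Gaussian integration by parts, differentiating $\E[\varphi(Y_1)\overline{\varphi(Y_2)}]$ in $\kappa$ differentiates both factors. Expanding at $\kappa=0$ gives
\[
\mathsf k_\varphi=\E\varphi(Y_1)\,\overline{\E\varphi(Y_2)}+\kappa\,\E\varphi'(Y_1)\,\overline{\E\varphi'(Y_2)}+O(n^{-1}).
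\]
For $\varphi=\sin$ the first term vanishes, so $\mathsf k_{\sin}=O(n^{-1/2})$. The blocks of $w$ are independent, so the kernel of a probe is a product of at least four such kernels, and it is $O(n^{-2})$. For $\varphi=\chi$, both $|\E\chi(Y_r)|$ and $|\E\chi'(Y_r)|$ equal $|e^{-\nu_r/2}-e^{-\nu_0/2}|=O(n^{-1/2})$. Hence $\mathsf k_\chi=O(n^{-1})$.

Each left-hand side in \eqref{eq:probe}--\eqref{eq:chi} is the expectation of $F(z^1)F(z^2)$ times the relevant kernel, with the additional factor $\tilde h(z^1)\cdot\tilde h(z^2)$ in the second column. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{lemma}[Approximate Stein identity]\label{lem:stein}
Let $B$ be a function of $z$ and of the weights other than $w$, with $\jn{B}_4=O(1)$. Let $\Gamma:\R^6\to\mathbb C$ be continuous with at most linear growth. Put $\Gamma_*=\E\Gamma(Z)$ and $\Gamma_b=\E[\Gamma(Z)Z_b]/\E Z_b^2$. Then $\E\Gamma(\xi)=\Gamma_*+o_P(1)$ and, in Euclidean norm,
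\[
\E[B\,\Gamma(\xi)\tilde h]=\Gamma_*\E[B\tilde h]+(\E B)\sum_{b=0}^5\Gamma_b\,\Sigma w_{S_b}+o_P(1).
\]
Both statements remain true for the random function $\Gamma(\xi)=\phi(\mu+\sum_b\xi_b)\psi(\xi)$, where $\psi$ is a probe.
\end{lemma}

\begin{proof}
First let $\Gamma(\xi)=e^{it\cdot\xi}$, so that $\Gamma_b=it_b\Gamma_*$. In the notation of Lemma \ref{lem:ker},
\[
\Gamma(\xi)=\chi(w\cdot v)+e^{-\nu_0/2}(1+it\cdot\xi),
\]
and $e^{-\nu_0/2}\to\Gamma_*$ in probability by Lemma \ref{lem:limit}(a). The term $\chi$ contributes $o_P(1)$ by \eqref{eq:chi}. For the linear term, $\E\xi_b=0$ and
\[
\E[B\xi_b\tilde h]=(\E B)\Sigma w_{S_b}+\Cov(B,\tilde h\tilde h^\top)w_{S_b}.
\]
The last matrix does not depend on $w$, and its Frobenius norm is at most $C\|B\|_2$ by \eqref{eq:bessel}. Its product with $w_{S_b}$ is therefore $O_P(n^{-1/2})$. This proves both statements for linear combinations of such exponentials.

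These combinations are dense in $L^4$ of the law of $Z$. Let $\Gamma^0$ be the difference between $\Gamma$ and one of them. By \eqref{eq:bessel}, $|\E[B\Gamma^0(\xi)\tilde h]|\le C\|B\|_4\|\Gamma^0(\xi)\|_4$. Under the joint law of the weights and $z$, the vector $\xi$ converges to $Z$ with all moments, by the central limit theorem, Lemma \ref{lem:limit}(a), \eqref{eq:poin} and \eqref{eq:mom}. Hence $\jn{\Gamma^0(\xi)}_4^4\to\E|\Gamma^0(Z)|^4$, which can be made arbitrarily small. Then $\Gamma_*^0$ and $\Gamma_b^0$ are small as well, and the general case follows.

Finally, $\phi(\mu+\sum_b\xi_b)\psi(\xi)$ is Lipschitz in $\mu$, uniformly in $\xi$. Both sides of both statements are thus $O_P(1)$-Lipschitz in $\mu$, and the convergence is uniform over $\mu$ in a compact set. Since the actual $\mu$ is $O_P(1)$, we may substitute it.
\end{proof}

For a probe $\psi$, define $I_\psi(\varphi,\mu)=\E[\varphi(\mu+\sum_bZ_b)\psi(Z)]$ and $J_\psi(\mu)=(I_\psi(\phi,\mu),I_\psi(\phi',\mu))\in\R^2$.

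\begin{lemma}[Finitely many probes suffice]\label{lem:span}
For every $T$ there is a finite set $\Psi$ of probes such that, for all $|\mu|\le T$, both $(1,0)$ and $(0,1)$ are linear combinations of $(J_\psi(\mu))_{\psi\in\Psi}$ with uniformly bounded coefficients.
\end{lemma}

\begin{proof}
By continuity and compactness, it is enough to show that the vectors $J_\psi(\mu)$ span $\R^2$ for each $\mu$. Otherwise, there is $\varphi=a\phi+a'\phi'$ with $(a,a')\ne0$ and $I_\psi(\varphi,\mu)=0$ for all probes. The function $\Phi(u)=\E\varphi(u+\sum_bZ_b)$ extends to an entire function. With $\varsigma=\rho\sigma^2$ and signs $e_b$, shifting the Gaussian means gives
\[
\E\Big[\varphi\Big(\mu+\sum_bZ_b\Big)\exp\Big(it\sum_{b=1}^ke_bZ_b\Big)\Big]=e^{-k\varsigma t^2/2}\,\Phi\Big(\mu+it\varsigma\sum_{b=1}^ke_b\Big).
\]
Write $\sinh^ku=\sum_ja_{k,j}u^j$. Expanding the sines and then $\Phi$, we obtain
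\[
I_\psi(\varphi,\mu)=i^{-k}e^{-k\varsigma t^2/2}\sum_ja_{k,j}(it\varsigma)^j\,\Phi^{(j)}(\mu).
\]
We have $a_{k,j}>0$ whenever $j\ge k$ and $j-k$ is even. Using all $t$ and $k=4,5$, we get $\Phi^{(j)}(\mu)=0$ for all $j\ge4$. So $\Phi$ is a polynomial with at most linear growth, that is, an affine function.

Gaussian convolution is injective on tempered distributions, so $\varphi$ is affine almost everywhere. If $a'=0$, then $\phi$ is affine. If $a=0$, then $\phi'$ is affine and bounded, hence constant. Otherwise $\phi$ is an affine function plus a multiple of $e^{-au/a'}$, and this multiple vanishes because $\phi$ is Lipschitz. Each case contradicts Assumption \ref{ass:act}.
\end{proof}

\subsection{Recovering a row}

\begin{lemma}[Feature covariances]\label{lem:cov}
There is $\lambda>0$, depending on $\rho$, such that the following holds for $0\le l\le L-1$ and large $d$. With $\bP$-probability at least $1-\rho$, at most $\rho n_l$ eigenvalues of $\Cov(h_l)$ are below $\lambda$.
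\end{lemma}

\begin{proof}
The case $l=0$ is part of Assumption \ref{ass:data}. For $l\ge1$, let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $1$ and $(h_{l,i})_{i\ne j}$. This space has dimension at most $m$ and does not depend on $w$. Applying \eqref{eq:probe} to an orthonormal basis gives $\bE_w\|\Pi\psi(\xi)\|_2^2\le Cm/n^2\to0$. Since $|\psi|\le1$, Lemma \ref{lem:stein} yields
\[
D_j:=\|h_{l,j}-\Pi h_{l,j}\|_2\ge\big|\E[(h_{l,j}-\Pi h_{l,j})\psi(\xi)]\big|=|I_\psi(\phi,\mu)|+o_P(1).
\]
By Lemma \ref{lem:span} and $\mu=O_P(1)$, there is $c>0$ with $\bP(D_j<c)\le\rho^2/2$ for large $d$. By Markov's inequality, with probability at least $1-\rho$, at most $\rho m/2$ indices have $D_j<c$.

Consider the principal submatrix of $\Cov(h_l)$ on the other indices. The diagonal entries of its inverse are inverse squared distances from one centered neuron to the span of the others, so they are at most $c^{-2}$. Hence it has at most $\lambda m/c^2$ eigenvalues below $\lambda$. Take $\lambda=\rho c^2/2$ and use eigenvalue interlacing.
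\end{proof}

Let $\tilde\psi_j=\psi(\xi)-\E\psi(\xi)$ be the centered probe of row $j$. For $F\in L^2$, define
\[
V_{j,\psi}(F)=\sqrt m\,\Cov(F,\tilde\psi_j\tilde h)\in\R^n .
\]
This vector is determined by $F$, the lower layers, and the columns of $W_l$ in $S_1\cup\dots\cup S_5$. If $\|W_l\|_{\op}$ is bounded, then $(\tilde\psi_j)_{j\le m}$ is a centered $O(1)$-Lipschitz map. Thus \eqref{eq:bessel} gives the stability estimate
\begin{equation}\label{eq:stab}
\frac1m\sum_{j=1}^m|V_{j,\psi}(F)|^2\le C_\psi\Var(F).
\end{equation}

\begin{lemma}[Reading a row from the output]\label{lem:read}
There are a finite set $\Psi$ of probes and a constant $\Lambda$ such that, for large $d$, each row $j$ has the following property with $\bP$-probability at least $1-\rho^2$. There are coefficients $a_\psi,a_b\in[-\Lambda,\Lambda]$ with
\begin{equation}\label{eq:read}
\Big|\Sigma w-\sum_{\psi\in\Psi}a_\psi V_{j,\psi}(\hat f_\theta)-\sum_{b=1}^5a_b\Sigma w_{S_b}\Big|\le\lambda\rho ,
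\end{equation}
where $\lambda$ is given by Lemma \ref{lem:cov}.
\end{lemma}

\begin{proof}
Let $F_t(z)$ be the output of the smoothed network when $h_{l,j}$ is overwritten by $t$, and put $B=\sqrt m\,\partial_tF_t|_{t=0}$. Neither $F_0$ nor $B$ depends on $w$. The entries of $\partial_tg_{l+1}$ are $O(m^{-1/2})$, and $\partial_t^2g_{l+1}=0$. In the later layers, entrywise,
\[
\partial_th_k=\phi_\eta'(g_k)\,\partial_tg_k,\qquad
\partial_t^2h_k=\phi_\eta''(g_k)(\partial_tg_k)^2+\phi_\eta'(g_k)\,\partial_t^2g_k .
\]
By \eqref{eq:mom} and induction, $\jn{F_0}_q$ and $\jn{B}_q$ are bounded, and $\jn{\partial_t^2F_t}_q\le C_q/(\eta m)$. The last bound also holds when $t$ depends on $z,W_1,\dots,W_l$. Since $\eta\sqrt m\to\infty$, Taylor's formula gives
\[
\sqrt m\,\hat f_\theta=\sqrt m\,F_0+B\,\phi(g_{l,j})+o(1),\qquad B=B^\circ+o(1),
\]
with errors measured in $\jn{\cdot}_2$.

We take the covariance of the first identity with $\tilde\psi_j\tilde h$, using
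\[
\Cov(F,\tilde\psi_j\tilde h)=\E[F\psi(\xi)\tilde h]-\E F\,\E[\psi(\xi)\tilde h]-\E\psi(\xi)\,\E[F\tilde h].
\]
The error term contributes $o_P(1)$ by \eqref{eq:bessel}. The term $\sqrt m\,F_0$ contributes $O_P(\sqrt m\,n^{-3/4})=o_P(1)$ by \eqref{eq:probe}, since $m\le C_0n$. For $F=B\phi(g_{l,j})$, the last two products are $o_P(1)$, by \eqref{eq:probe} applied to the constant function. The first term is given by Lemma \ref{lem:stein}, with $\Gamma_*=I_\psi(\phi,\mu)$. Integration by parts in $Z_0$ gives $\Gamma_0=I_\psi(\phi',\mu)$. Since $w_{S_0}=w-\sum_{b\ge1}w_{S_b}$, we arrive at
\[
V_{j,\psi}(\hat f_\theta)=I_\psi(\phi,\mu)\,\E[B\tilde h]+(\E B)\Big(I_\psi(\phi',\mu)\,\Sigma w+\sum_{b=1}^5(\Gamma_b-\Gamma_0)\Sigma w_{S_b}\Big)+o_P(1).
\]
By Lemma \ref{lem:limit}(b), we can choose $T$ so that $|\mu|\le T$ and $1/T\le|\E B|\le T$ with probability at least $1-\rho^2/2$ for large $d$. Take $\Psi$ from Lemma \ref{lem:span}. On this event the $\Gamma_b$ are bounded, and there are bounded $a_\psi$ with $\sum_\psi a_\psi J_\psi(\mu)=(0,1/\E B)$. This combination cancels $\E[B\tilde h]$ and gives $\Sigma w$ the coefficient one, which proves \eqref{eq:read}.
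\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

Choose $K$ from Lemma \ref{lem:reg} with $\tau=\delta/2$, and let $\rho$ be small. Let $\cT$ consist of the $K$-regular networks such that, in each layer $1\le l\le L-1$,
\begin{itemize}
\item at most $\rho n_{l-1}$ eigenvalues of $\Cov(h_{l-1})$ are below $\lambda$, and
\item at most $\rho n_l$ rows fail the property in Lemma \ref{lem:read}.
\end{itemize}
By Lemmas \ref{lem:cov} and \ref{lem:read} and Markov's inequality, $\bP(\cT)\ge1-\delta/2-2L\rho\ge1-\delta$.

Fix $\theta'\in\cT$ and put $F=\hat f_{\theta'}$. By Lemma \ref{lem:reg}, it suffices to count the $\theta\in\cT$ with $\Var(\hat f_\theta-F)\le2s^2$. Call a row \emph{exceptional} if it fails the property in Lemma \ref{lem:read} or if $\sum_\psi|V_{j,\psi}(\hat f_\theta-F)|>\lambda\rho/\Lambda$. By \eqref{eq:stab}, we can choose $s>0$, independent of $d$, so that each layer has at most $2\rho n_l$ exceptional rows.

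Given $W_1,\dots,W_{l-1}$, we specify $W_l$ in four steps.
\begin{enumerate}
\item Give the columns in $S_1\cup\dots\cup S_5$. There are at most $|\cA|^{5\rho mn}$ choices. This determines all the vectors $V_{j,\psi}(F)$ and $\Sigma w_{S_b}$, $b\ge1$. Their norms are $O(\sqrt m)$ by \eqref{eq:stab}.
\item Give the positions and the entries of the exceptional rows. There are at most $2^m|\cA|^{2\rho mn}$ choices.
\item For each other row, give the coefficients in \eqref{eq:read}, rounded to multiples of $1/d$. There are $e^{O(m\log d)}$ choices. For large $d$, this determines a vector $v_j$ with $|\Sigma w-v_j|\le3\lambda\rho$.
\item Give each such row among the $w\in(\cA/\sqrt n)^n$ that satisfy this inequality.
\end{enumerate}

To count the choices in step 4, let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues below $\lambda$. Its dimension is at most $\rho n$. The projections of two candidates onto $E^\perp$ differ by at most $6\rho$. Their projections onto $E$ lie in a ball of radius $\max\cA$, which is covered by $(C/\rho)^{\rho n}$ balls of radius $\rho$. Two candidates projecting into the same small ball are within $8\rho$ of each other, so they differ in at most $C\rho^2n\le\rho n$ coordinates. Hence each row has at most $(C/\rho)^{\rho n}(e|\cA|/\rho)^{\rho n}$ candidates, where $C$ depends only on $\cA$.

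Since $\log d=o(n)$, there are at most $\exp(C\rho\log(1/\rho)\,mn)$ choices of $W_l$ for large $d$, again with $C$ depending only on $\cA$. The output layer has $e^{o(p)}$ choices. Multiplying over the layers gives at most $e^{\delta p/2}$ networks, provided that $\rho$ was chosen small enough. \qed

\section{Proofs for Part 2: Storage}\label{app:store}

Throughout this appendix, estimates are uniform over all $K$-regular networks and over all the sets of such networks considered. For a constant $C_*$, define the rectangle
\[
\mathcal R=\big\{\zeta=t+iv:\ |t|\le C_*\sqrt{\log d}+1,\ \ |v|\le(\log d)^{1/4}+1\big\}.
\]
If $u$ is $O(1)$-Lipschitz with bounded mean, Gaussian concentration gives $\|e^{\zeta u}\|_q\le d^{C_q}$ on $\mathcal R$. By H\"older's inequality, events of negligible probability therefore contribute negligible amounts to all the exponential moments below.

\begin{lemma}[Gaussian exponential moments]\label{lem:lap}
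Let $u$ be the difference of two convex combinations of functions $\hat f_\theta$ with $\theta$ $K$-regular. Uniformly on $\mathcal R$,
\[
\E e^{\zeta u}=\exp\big(\zeta\,\E u+\zeta^2\Var(u)/2\big)\big(1+O(\omega^{1/4})\big).
\]
\end{lemma}

\begin{proof}
Subtract the mean of $u$ and put $r^2=\Var(u)\le4K^2$. Let $z_a=az+\sqrt{1-a^2}\,z'$, where $z'$ is an independent copy of $z$, and define
\[
\tau(z)=\int_0^1\nabla u(z)\cdot\E_{z'}\nabla u(z_a)\,da .
\]
The Gaussian covariance identity $\Cov(F,u)=\int_0^1\E[\nabla F(z)\cdot\nabla u(z_a)]\,da$ gives $\E\tau=r^2$ and $\E[ue^{\zeta u}]=\zeta\,\E[\tau e^{\zeta u}]$. By Lemma \ref{lem:reg} and the triangle inequality, $\|\nabla^2u\|_{\op}$ has $L^q$ norm $O(\omega)$. Since $|\nabla u|\le2K$, so does $|\nabla\tau|$. By \eqref{eq:poin}, the event $|\tau-r^2|>\sqrt\omega$ has negligible probability.

Put $\varphi(\zeta)=\E e^{\zeta u}$. Since $\varphi(t)\ge1$, we obtain
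\[
\varphi'(\zeta)=\zeta r^2\varphi(\zeta)+O\big(\omega^{1/3}\varphi(t)\big).
\]
Integrating $\varphi'/\varphi$ on the real axis gives $\varphi(t)=e^{t^2r^2/2}(1+O(\omega^{1/3}\sqrt{\log d}))$. Consequently, the derivative of $\varphi(\zeta)e^{-\zeta^2r^2/2}$ is $O(\omega^{1/3}e^{v^2r^2/2})\le\omega^{1/3}d^{o(1)}$ on $\mathcal R$. Integrating it from $0$ to $\zeta$ proves the lemma.
\end{proof}

We identify $\theta\in\cC$ with $\hat f_\theta$, viewed in the Hilbert space $\mathcal H$ with norm $\|F\|_{\mathcal H}^2=\E F^2+\E|\nabla F|^2$. These norms are bounded. By Lemma \ref{lem:reg}, distinct elements satisfy $\Var(\hat f_\theta-\hat f_{\theta'})\ge s^2/2$. After passing to a subset, at a cost of $O(\log d)$ in $\log|\cC|$, we may assume that $\E\hat f_\theta^2$ varies by at most $\omega$ over $\cC$.

For a nonempty $A\subseteq\cC$, let $F_A$ and $\rad(A)$ be the center and the radius of the smallest ball of $\mathcal H$ containing $A$. The center belongs to the convex hull of $A$. Define the potential
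\[
\cP(A)=\log|A|-d\,\rad(A)^2 .
\]
We call $A$ \emph{balanced} if $\cP(A')\le\cP(A)$ for all nonempty $A'\subseteq A$.

\begin{lemma}[Adding one sample]\label{lem:one}
There is $C$, independent of $\eps$, such that the following holds for large $d$. If $A$ is balanced and $|A|\ge2$, then with probability at least $1-d^{-13}$ over $z$, for all $|y|\le4K_0\sqrt{\log d}$,
\[
\frac{|\{\theta\in A:\ |f_\theta(G(z))-y|\le\eps\}|}{|A|}\ \ge\ \eps\exp\big(-C(1+y^2+F_A(z)^2)\big).
\]
\end{lemma}

\begin{proof}
Let $u=\hat f_\theta-F_A$ for a uniform $\theta\in A$, let $u'$ be an independent copy, and let $\langle\cdot\rangle$ denote the average over these choices.

\emph{Step 1: near orthogonality.} Let $e$ be a unit vector of $\mathcal H$, and let $A'$ consist of the elements with $(u,e)_{\mathcal H}\ge\omega$. They satisfy $\|u-\omega e\|_{\mathcal H}^2\le\rad(A)^2-\omega^2$. Since $A$ is balanced, $|A'|/|A|\le e^{-d\omega^2}$, which is negligible. Thus any given linear functional of bounded norm is $O(\omega)$ on all but a negligible fraction of the $u$. Apart from a negligible fraction of the pairs, we get
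\begin{equation}\label{eq:orth}
\E u=O(\omega),\qquad \E[uF_A]=O(\omega),\qquad \E[\nabla u\cdot\nabla u']=O(\omega).
\end{equation}
Put $r^2=\langle\Var u\rangle$. Since $\E u^2=\E\hat f_\theta^2-\E F_A^2-2\E[uF_A]$, all but a negligible fraction of the $u$ have $\Var u=r^2+O(\omega)$. Separation and $|A|\ge2$ give $s^2/4\le\langle\Var(u-u')\rangle\le4r^2$. Hence $s/4\le r\le2K$.

The gradient of $\nabla u\cdot\nabla u'$ is $\nabla^2u\,\nabla u'+\nabla^2u'\,\nabla u$, which has $L^q$ norm $O(\omega)$. By \eqref{eq:poin} and \eqref{eq:orth},
\begin{equation}\label{eq:grad}
|\nabla u(z)\cdot\nabla u'(z)|\le\sqrt\omega
\end{equation}
outside a set of $(u,u',z)$ of negligible probability.

\emph{Step 2: the law of the outputs on a given input.} Put $\mathsf M_\zeta(z)=\langle e^{\zeta u(z)}\rangle$. By Step 1 and Lemma \ref{lem:lap}, $\E\mathsf M_\zeta=e^{\zeta^2r^2/2}(1+O(\omega^{1/4}))$ on $\mathcal R$. By \eqref{eq:grad},
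\[
|\nabla\mathsf M_\zeta|^2\le|\zeta|^2\big\langle e^{t(u+u')}|\nabla u\cdot\nabla u'|\big\rangle\le|\zeta|^2\sqrt\omega\,\mathsf M_t^2+\mathsf e,
\]
where every $L^q$ norm of $\mathsf e$ is negligible. Up to a negligible term, \eqref{eq:poin} then gives
\[
\|\mathsf M_\zeta-\E\mathsf M_\zeta\|_q\le C_q|\zeta|\,\omega^{1/4}\|\mathsf M_t\|_q .
\]
Taking $\zeta=t$ shows that $\|\mathsf M_t\|_q\le3e^{t^2r^2/2}$. Substituting this back, we find $\|\mathsf M_\zeta e^{-\zeta^2r^2/2}-1\|_q\le\omega^{1/5}$ on $\mathcal R$, for each fixed $q$ and large $d$.

This expression is entire in $\zeta$. By Cauchy's formula on $\partial\mathcal R$, its supremum over the points of $\mathcal R$ at distance at least one from the boundary has $L^q$ norm $O(\omega^{1/5}\sqrt{\log d})$. Therefore, outside a set of $z$ of negligible probability,
\begin{equation}\label{eq:mgf}
\big|\mathsf M_\zeta(z)e^{-\zeta^2r^2/2}-1\big|\le\omega^{1/6}\qquad\text{for all }|t|\le C_*\sqrt{\log d},\ |v|\le(\log d)^{1/4}.
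\end{equation}

\emph{Step 3: tilting.} By Gaussian concentration, $|F_A(z)|\le C\sqrt{\log d}$ with probability at least $1-d^{-14}$. Fix such a $z$ satisfying \eqref{eq:mgf}, and set $a=y-F_A(z)$ and $t=a/r^2$. We choose $C_*$ so that $|t|\le C_*\sqrt{\log d}$. Reweight the uniform law on $A$ by $e^{tu(z)}/\mathsf M_t(z)$. Under the new law, the characteristic function of $u(z)-a$ is
\[
e^{-iva}\,\mathsf M_{t+iv}(z)/\mathsf M_t(z)=e^{-v^2r^2/2}(1+o(1)),\qquad |v|\le(\log d)^{1/4}.
\]
The error is uniform and $r$ stays in $[s/4,2K]$. By L\'evy's continuity theorem, applied along subsequences, the new law gives mass at least $c\eps$ to $\{|u(z)-a|\le\eps/2\}$ for large $d$, where $c$ depends only on $K$. Undoing the tilt,
\[
\big\langle\mathbf 1\{|u(z)-a|\le\eps/2\}\big\rangle\ge c\eps\,\mathsf M_t(z)\,e^{-ta-|t|/2}\ge\frac{c\eps}{2}\exp\Big(-\frac{a^2+|a|}{2r^2}\Big).
\]
The right-hand side is at least $d^{-C}$, and $u(z)-a=\hat f_\theta-y$. By regularity and Markov's inequality, the fraction of $\theta\in A$ with $|f_\theta-\hat f_\theta|>\omega$ at $z$ is negligible, outside a set of $z$ of negligible probability. Since $\omega\le\eps/2$, the lemma follows.
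\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:store}]
Since $\Delta'>0$, we have $N\le\log|\cC|=O(d^2)$. Let $\cC_i$ be the set of networks in $\cC$ that fit the first $i$ samples. Let $A_i$ maximize $\cP$ over the nonempty subsets of $\cC_i$, with ties broken by a fixed rule, and put $\cP_i=\cP(A_i)$. If $\cC_i$ is empty, put $\cP_i=-\infty$. Then $\cP_0\ge\log|\cC|-C_1d$ and $\log|\cC_i|\ge\cP_i$.

Suppose that $\cP_{i-1}>0$. Then $A_{i-1}$ is balanced, has at least two elements, and is independent of $(z_i,y_i)$. Set $X_i=y_i^2+F_{A_{i-1}}(z_i)^2$ in this case, and $X_i=0$ otherwise. Passing to a subset does not increase the radius. By Lemma \ref{lem:one} and Assumption \ref{ass:lab}, except with conditional probability $2d^{-13}$,
\begin{equation}\label{eq:step}
\cP_i\ge\cP(A_{i-1}\cap\cC_i)\ge\cP_{i-1}-\log(1/\eps)-C_2(1+X_i).
\end{equation}
Each center is $K$-Lipschitz with mean at most $K$ in absolute value. Hence, for some $C_3$, the conditional expectation of $e^{X_i/C_3}$ given the earlier samples is at most $e$. By Markov's inequality, $\sum_{i\le N}X_i\le C_3(N+d)$ with probability at least $1-e^{-d}$.

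The total failure probability is at most $2Nd^{-13}+e^{-d}\le d^{-10}$. Take $C\ge C_1+C_2(1+C_3)+1$, which also absorbs the $O(\log d)$ cost of the initial passage to a subset. Outside the failure event, induction on \eqref{eq:step} gives $\cP_i\ge\Delta'>0$ for every $i\le N$. In particular, $|\cC_N|\ge e^{\Delta'}$.
\end{proof}

\section{Proofs of the Applications}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:tune}]
Each family has at most $e^H$ members, so the negative statement follows from the converse in Theorem \ref{thm:main}.

For the positive statement, let $\delta'=\delta/5$ and choose $\alpha'\in(0,\alpha)$ with $\mathrm h(\alpha')>\mathrm h(\alpha)-\delta'$. Obtain $\theta$ from $\theta_0$ at random. In case (a), resample the weights in $U$. In case (b), flip each sign independently with probability $\alpha'$. In case (c), keep the output layer, and keep each other weight independently with probability $\alpha'$. The marginal law of $\theta$ is an initialization law as in Section \ref{sec:pre}. In case (c), it corresponds to the mixture of $\pi$ and the point mass at zero with weights $\alpha'$ and $1-\alpha'$. Let $\cT$ be given by Theorem \ref{thm:main} for this law and for $\delta'$.

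By Markov's inequality, with probability at least $1-2\delta'$ over $\theta_0$, the conditional probability of $\theta\in\cT$ is at least $1/2$. Also, with conditional probability $1-o(1)$, the network $\theta$ is an allowed modification and its conditional probability mass is at most $e^{-H+\delta'p}$. This follows from $n_{L-1}=o(p)$ and, in cases (b) and (c), from the law of large numbers. Thus the family $\cS$ of allowed modifications lying in $\cT$ has
\[
|\cS|\ge\tfrac13e^{H-\delta'p}\ge e^{H-2\delta'p}.
\]
Since $\theta_0$ is independent of the data, \eqref{eq:thr} applies to $\cS$ and proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
(a) Since $\theta^*$ is $K$-regular, the labels satisfy Assumption \ref{ass:lab} with $K_0=O(K)$. For small $\eps$ we have $CN\le\delta p$, so $\Delta\ge\delta p$ in Theorem \ref{thm:main}. Hence there are at least $e^{\delta p}$ interpolators. By Theorem \ref{thm:sep}, at most $e^{\delta p/2}$ of them are within distance $s$ of $f_{\theta^*}$.

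(b) Let $c\in(0,1/6)$, and take $\theta\in\cS$ with $\|f_\theta-f_{\theta^*}\|_2>\eps^c$. Let $a$ and $r^2$ be the mean and the variance of $f_\theta-f_{\theta^*}$. By Lemma \ref{lem:lap} on the imaginary axis and Lemma \ref{lem:reg}, the law of this difference is within $o(1)$ of $\mathcal N(a,r^2)$ in L\'evy distance, uniformly in $\theta$ and $\theta^*$.

Either $r\ge\eps^c/2$ or $|a|\ge\eps^c/2$. In both cases, for small $\eps$, this Gaussian law gives mass at most $C\eps^{1-c}$ to $[-2\eps,2\eps]$. Thus $\theta$ fits each sample with probability at most $\eps^{1-2c}$, for small $\eps$ and large $d$. By a union bound, the probability that some such $\theta$ interpolates is at most
\[
|\cS|\,\eps^{(1-2c)N}\le\exp\big(2cp\log|\cA|-3(1-2c)\delta p\big)\le e^{-\delta p},
\]
provided that $2c\log|\cA|\le\delta$.
\end{proof}

\end{document}
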